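# Limits of Fixed-Rank Nyström Approximation with Out-of-Sample Landmark Points: Lower and Upper Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified Nyström method of Pourkamali-Anaraki and Becker builds a rank-$r$ approximation of a kernel matrix from $m$ landmark points, which in practice are often not data points. The classical lower bounds cover only landmarks drawn from the data. We determine what arbitrary landmarks can guarantee for the Gaussian kernel in the trace norm. With $m=r\ge35$, the worst-case approximation factor is exactly $r+1$, already for data in the plane. In each fixed dimension $p\ge2$, the worst-case relative excess error has order $\frac{r}{m-r+1}(r/m)^{2/p}$, up to a power of $\log(2m/r)$. In unrestricted dimension it has order $\frac r{m-r+1}$. The lower bounds allow landmarks anywhere in space, while the upper bounds use only data points.

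## 1 Introduction

Many kernel algorithms replace their kernel matrix by a low-rank surrogate. Let $X=\{x_1,\dots,x_n\}$ be a set of $n>r$ distinct points in $\mathbb R^p$, and let
$$K_{ij}=\kappa(x_i,x_j),\qquad \kappa(x,x')=\exp(-\|x-x'\|^2/2).$$
Other bandwidths reduce to this one by rescaling. The best rank-$r$ approximation $[\![K]\!]_r$ has trace-norm error $\tau=\|K-[\![K]\!]_r\|_*>0$.

Given landmarks $Z=\{z_1,\dots,z_m\}$, the Nyström method forms $G=CW^\dagger C^T$, where $C_{ij}=\kappa(x_i,z_j)$ and $W_{ij}=\kappa(z_i,z_j)$. Pourkamali-Anaraki and Becker [1] study the *modified* method, which returns $[\![G]\!]_r$. Its error is
$$\operatorname{err}(Z)=\|K-[\![G]\!]_r\|_*.$$
For $Z\subset X$, they prove that this is no worse than the *standard* truncation of $W$, and that adding landmarks cannot increase it. Relative-error bounds for random landmarks and sketches appear in [2, 3].

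A distinctive feature of [1] is its treatment of out-of-sample landmarks, such as the K-means centroids of [4]. Such landmarks can be very powerful. For the linear kernel, the $r$ leading principal directions give $\operatorname{err}(Z)=\tau$. It is therefore natural to ask how far a better placement of landmarks could improve the method for the Gaussian kernel. For $m\ge r\ge1$, define
$$\varepsilon^{\rm out}_p(r,m)=\sup_{X\subset\mathbb R^p}\ \inf_{Z\subset\mathbb R^p,\ |Z|\le m}\frac{\operatorname{err}(Z)-\tau}{\tau}.$$
Define $\varepsilon^{\rm in}_p(r,m)$ in the same way with $Z\subset X$. We prove that, for every $p\ge2$,
$$\frac{r}{m-r+1}\Big(\frac rm\Big)^{2/p}\lesssim\varepsilon_p^{\rm out}(r,m)\le\varepsilon_p^{\rm in}(r,m)\lesssim\frac{r}{m-r+1}\Big(\frac rm\Big)^{2/p}\log^{4p+8}\frac{2m}r.\tag{1}$$
Throughout, $\lesssim$ hides constants that depend only on $p$.

### 1.1 Contributions

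1. Theorem 6 constructs planar data on which every choice of $r$ landmarks loses a factor arbitrarily close to $r+1$. This constant is exact. With $s\le r/70$ additional landmarks, the worst-case factor is still at least $r/(4s)$.
2. Theorems 6 and 7 give $\sup_p\varepsilon_p^{\rm out}(r,m)=\Theta(r/(m-r+1))$ for all $m\ge r$.
3. Theorem 8 shows that a factor $1+\epsilon$ in dimension $p$ requires $m\gtrsim r\epsilon^{-p/(p+2)}$.
4. Theorem 13 shows that this many data points suffice for $\epsilon\le1$, up to a power of $\log(2/\epsilon)$. The bound does not depend on $n$, the diameter of the data, or the spectrum of $K$.

The closest earlier results concern column selection. The factor $r+1$ is sharp for $r$ columns of a general matrix [5], and $\Theta(r/\epsilon)$ columns are necessary and sufficient for a factor $1+\epsilon$ [6, 7, 8]; see also the survey [9]. Those lower bounds do not apply to free landmarks. For instance, the basic example of [6, 7] is a multiple of the Gaussian kernel matrix of a small regular simplex, for which one landmark at the centroid is nearly optimal.

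Sharper upper bounds for kernel matrices assume spectral decay [10], or give additive errors on a bounded domain [11]. Schreiber [12] recently studied freely optimized landmarks and related their trace error to eigenspace alignment, with detailed results on homogeneous spaces. We are not aware of an earlier determination of the worst-case factor for free Gaussian landmarks, or of the dependence on $p$ in (1).

### 1.2 Paper Organization

Section 2 collects notation and cited results. Section 3 expresses the error in feature space and gives a small example. Section 4 proves the lower bounds, Section 5 proves the upper bound, and Section 6 concludes.

## 2 Notation and Preliminaries

For a positive semidefinite matrix or operator $A$, let $\operatorname{tr}_r(A)$ be the sum of its $r$ largest eigenvalues. By Ky Fan's principle, this is the maximum of $\operatorname{tr}(A\Gamma)$ over $0\preceq\Gamma\preceq I$ with $\operatorname{tr}\Gamma\le r$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. We write $\mathcal P_k$ for the real polynomials in two variables of degree at most $k$.

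Let $\mathcal H$ be the reproducing kernel Hilbert space of $\kappa$, and let $\Phi(x)=\kappa(x,\cdot)$. The map $\Phi$ is 1-Lipschitz, and translations act isometrically on $\mathcal H$. The elements of $\mathcal H$ are the functions $f=e^{-\|x\|^2/2}g$, where $g=\sum_\alpha g_\alpha x^\alpha$ has real coefficients and
$$\|f\|^2=\|g\|_{\mathcal F}^2:=\sum_\alpha\alpha!\,|g_\alpha|^2=\pi^{-p}\int_{\mathbb C^p}|g(\zeta)|^2e^{-\|\zeta\|^2}d\zeta<\infty;\tag{2}$$
see [13]. In this representation, $\Phi(z)$ corresponds to $e^{z\cdot x-\|z\|^2/2}$.

For a finite sum $f=\sum a_z\Phi(z)$, put $\hat f(\xi)=\sum a_ze^{iz\cdot\xi}$. If $\gamma$ is the standard Gaussian measure, then direct integration gives
$$\|f\|^2=\int|\hat f|^2d\gamma,\qquad(2\pi)^{-p/2}\int f^2dx=\int|\hat f|^2e^{-\|\xi\|^2/2}d\gamma.\tag{3}$$
By density, $\int f^2dx\lesssim\|f\|^2$ for all $f\in\mathcal H$.

Let $V_Z=\operatorname{span}\Phi(Z)$, with orthogonal projector $\Pi_Z$, and set
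$$d_Z(x)=\operatorname{dist}(\Phi(x),V_Z)=\max\{f(x):\ \|f\|\le1,\ f|_Z=0\}.$$

We use two known results. The first combines [7, Theorem 1.1] with the adaptive sampling theorem of [5].

**Lemma 1.** *(a) For $m\ge r$, some $Z\subset X$ with $|Z|\le m$ satisfies $\sum_id_Z(x_i)^2\le\frac{m+1}{m-r+1}\tau$.*

*(b) For $Z_0\subset X$ and $s\ge1$, one can add at most $s$ data points to $Z_0$ so that the span of the features contains a subspace $E$ with $\dim E\le r$ and*
$$\sum_i\operatorname{dist}(\Phi(x_i),E)^2\le\tau+\frac rs\sum_id_{Z_0}(x_i)^2.$$

The second is Ohsawa's extension theorem [14], specialized to extension from a point; see also [15, Section 3.9].

**Lemma 2.** *If $\varphi$ is plurisubharmonic on $\mathbb C^p$ and $\varphi(0)>-\infty$, then there is an entire function $F$ with $F(0)=1$ and*
$$\int_{\mathbb C^p}|F|^2e^{-\varphi}(1+\|\zeta\|^2)^{-p-1}d\zeta\lesssim e^{-\varphi(0)}.$$

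## 3 The Modified Nyström Method in Feature Space

For arbitrary landmarks, $G_{ij}=\langle\Phi(x_i),\Pi_Z\Phi(x_j)\rangle$, so $G\preceq K$. With $\Sigma=\sum_i\Phi(x_i)\otimes\Phi(x_i)$, it follows that
$$\operatorname{err}(Z)=\operatorname{tr}K-\operatorname{tr}_rG=\min_{E\subset V_Z,\ \dim E\le r}\operatorname{tr}\big((I-\Pi_E)\Sigma\big).\tag{4}$$
Dropping the constraint $E\subset V_Z$ gives $\tau$. The standard method corresponds to one particular $E\subset V_Z$, so our lower bounds apply to it as well.

Lemma 1 gives the baseline
$$\varepsilon_p^{\rm in}(r,r)\le r,\qquad\varepsilon_p^{\rm in}(r,m)\le\frac{4r}{m-r+1}.\tag{5}$$
The first bound is part (a). For $m<3r$, combine (a) with $\operatorname{err}(Z)\le\operatorname{tr}(K-G)+\tau$. For $m\ge3r$, take $2r-1$ points from (a) and the rest from (b).

In lower bounds we may replace $X$ by a finite, compactly supported measure $\mu$ with $\tau>0$, taking $\Sigma=\int\Phi\otimes\Phi\,d\mu$. Indeed, both $\tau$ and $\operatorname{err}(Z)$ are homogeneous in $\Sigma$ and 1-Lipschitz in its trace norm, uniformly in $Z$. Every such $\Sigma$ is a trace-norm limit of multiples of the operators of finite sets of distinct points. By (4),
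$$\operatorname{err}(Z)\ge\int d_Z^2\,d\mu\ge\int f^2d\mu\qquad\text{whenever }\|f\|=1\text{ and }f|_Z=0.\tag{6}$$

**Example 3.** The mechanism of the first lower bound is visible on the grid $Y=\{-1,0,1\}^2$, with $r=8$. The values of a cubic on $Y$ satisfy exactly one linear relation, with coefficients $w=(1,-2,1)\otimes(1,-2,1)$. Give each point mass $w_y^2$ and shrink the grid by a factor $\delta$. Then $\tau$ has order $\delta^8$, and omitting any one point costs about $9\tau$.

To reach an error of order $\delta^8$ at all, the rescaled landmarks must nearly satisfy $u^3=u$ and $v^3=v$. These equations force them back onto the grid, so free placement does not help. Lemma 5 makes this argument precise.

## 4 Main Theoretical Results

We first construct sets like that of Example 3 in every large size. Property (a) below is of Cayley–Bacharach type [16]. Shrinking the data is the familiar flat limit of kernel matrices [17].

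**Lemma 4.** *For every $N\ge36$, there are $Y\subset\mathbb R^2$ with $|Y|=N$ and an integer $k$ such that the following hold, where $J=\{q\in\mathcal P_{k-1}:q|_Y=0\}$.*

*(a) The space $\mathcal P_{k-1}|_Y$ has dimension $N-1$. It is annihilated by a vector $(w_y)_{y\in Y}$ that has no zero entry and does not annihilate $\mathcal P_k|_Y$.*

*(b) The common real zeros of $J$ are exactly $Y$. At each of them, the gradients of the members of $J$ span $\mathbb R^2$. Moreover, $J$ contains polynomials with leading forms $u^{k-1}$ and $v^{k-1}$.*

*Proof.* We can write $N=ab+a'$ with $4\le a\le b$ and $0\le a'\le a-3$. To see this, let $a_0=\lfloor\sqrt N\rfloor\ge6$. The choice $a=a_0$ works unless
$$N-a_0^2\in\{a_0-2,\ a_0-1,\ 2a_0-2,\ 2a_0-1\}.$$
In those cases, $a=a_0-1$ leaves remainder at most $2$.

Put $k=a+b-2$ and
$$A(u)=\prod_{i=1}^a(u-i),\qquad B(v)=\prod_{j=1}^b(v-j),\qquad\widetilde B(v)=vB(v)+\beta.$$
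Choose $\beta>0$ so small that $\widetilde B$ has $b+1$ simple real roots. None of them is zero. On the line $u=i$, let $Y$ consist of the roots of $\widetilde B$ if $1\le i\le a'$, and of the roots of $B$ if $a'<i\le a$.

(a) Consider the polynomials $v^j\prod_{l=1}^{i-1}(u-l)$, where $j$ is less than the number of points on line $i$. They form a block-triangular basis of the functions on $Y$, and all but one have degree less than $k$. Hence $\dim\mathcal P_{k-1}|_Y\ge N-1$.

Define
$$\nu(q)=\sum_{B(v)=0}\frac{q(v)}{B'(v)},\qquad\widetilde\nu(q)=\sum_{\widetilde B(v)=0}\frac{vq(v)}{\widetilde B'(v)}.$$
Their difference is the sum of the residues of $\beta q/(B\widetilde B)$, which is zero when $\deg q\le2b-1$. Let $w$ represent the functional $q\mapsto\sum_i\nu_i(q(i,\cdot))/A'(i)$, where $\nu_i=\widetilde\nu$ for $i\le a'$ and $\nu_i=\nu$ otherwise. All entries of $w$ are nonzero. Since $k\le2b-2$, this functional agrees on $\mathcal P_k$ with the tensor-product divided difference. It therefore returns the coefficient of $u^{a-1}v^{b-1}$, which proves (a).

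(b) Let $Q$ have degree less than $a$, with $Q(i)=1$ for $1\le i\le a'$ and $Q(i)=0$ for $a'<i\le a$. The polynomials
$$A(u),\qquad B(v)\prod_{i=1}^{a'}(u-i),\qquad vB(v)+\beta Q(u)$$
lie in $J$ and have common zero set $Y$. At each point of $Y$, the first has a nonzero horizontal gradient, and one of the others has a nonzero $v$-derivative. The first and third have leading forms $u^a$ and $v^{b+1}$. Multiplying them by powers of $u$ and $v$ completes the proof. ∎

**Lemma 5.** *Let $N\ge36$ and $\eta>0$, and take $k$ from Lemma 4. There is a measure $\mu$ on $N$ points of the plane, with best rank-$(N-1)$ error equal to $1$, that has the following property. For every $Z\subset\mathbb R^2$ with $|Z|\le N-1$, some $g\in\mathcal P_k$ with $\|g\|_{\mathcal F}=1$ vanishes on $Z$ and satisfies*
$$\int g^2e^{-\|x\|^2}d\mu\ge N-\eta.$$
*If $|Z|\le N-2$, the integral can be made at least $1/\eta$.*

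*Proof.* Let $\mu_\delta$ place mass $\delta^{-2k}w_y^2e^{\|\delta y\|^2}$ at $\delta y$, for each $y\in Y$. Its best rank-$(N-1)$ error $\tau_\delta$ is the least eigenvalue of the Gram matrix of the functions $\delta^{-k}w_ye^{\delta y\cdot x}$ in the norm (2). By Lemma 4(a), their sum converges as $\delta\to0$ to
$$h(x)=\frac1{k!}\sum_yw_y(y\cdot x)^k.$$
For $q$ homogeneous of degree $k$, we have $\langle q,h\rangle_{\mathcal F}=\sum_yw_yq(y)$. In particular, $h\ne0$. Testing the Gram matrix on the all-ones vector gives
$$\tau_\delta\le(\|h\|_{\mathcal F}^2+o(1))/N.\tag{7}$$

For $g=\delta^kq(\cdot/\delta)$, we have $\int g^2e^{-\|x\|^2}d\mu_\delta=\sum_yw_y^2q(y)^2$. Suppose that, along a sequence $\delta\to0$, there are rescaled landmark sets $Z_\delta$ of a fixed size $N'\le N-1$ and a constant $M$ such that
$$\sum_yw_y^2q(y)^2\le M\,\|\delta^kq(\cdot/\delta)\|_{\mathcal F}^2\quad\text{for all }q\in\mathcal P_k\text{ vanishing on }Z_\delta.\tag{8}$$
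We claim that $N'=N-1$ and $M\ge\|h\|_{\mathcal F}^2$. Together with (7), the claim proves the lemma for $\mu=\mu_\delta/\tau_\delta$ and small $\delta$.

Let $J_\delta$ be the subspace of $\mathcal P_{k-1}$ vanishing on $Z_\delta$. Along a subsequence, these spaces converge to a subspace of codimension at most $N'$. On bounded subsets of $\mathcal P_{k-1}$, the right side of (8) is $O(\delta^2)$. The limit space is thus contained in $J$, which has codimension $N-1$. Hence $N'=N-1$, and every member of $J$ is a limit of members of $J_\delta$.

We now apply Lemma 4(b), passing to subsequences as needed.

- The sets $Z_\delta$ stay bounded. Otherwise a limiting direction would be a common nonzero root of $u^{k-1}$ and $v^{k-1}$.
- Each landmark converges to a common zero of $J$, that is, to a point of $Y$.
- No two landmarks converge to the same point. Otherwise, by Rolle's theorem, their limiting direction of separation would be orthogonal to every gradient of $J$ there.

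Thus $Z_\delta\to Y\setminus\{y_0\}$ for some $y_0$. By Lemma 4(a), the evaluations at these $N-1$ points are independent on $\mathcal P_{k-1}$. We can therefore choose $q_\delta\in h+\mathcal P_{k-1}$ that vanish on $Z_\delta$ and converge to a polynomial $q$ vanishing on $Y\setminus\{y_0\}$. Then
$$w_{y_0}q(y_0)=\sum_yw_yq(y)=\|h\|_{\mathcal F}^2,\qquad\delta^kq_\delta(\cdot/\delta)\to h.$$
In the limit, (8) becomes $\|h\|_{\mathcal F}^4\le M\|h\|_{\mathcal F}^2$. ∎

**Theorem 6 (Free landmarks cannot replace oversampling).** *Let $p\ge2$. For $r\ge35$,*
$$\varepsilon_p^{\rm out}(r,r)=\varepsilon_p^{\rm in}(r,r)=r.$$
*For $1\le s\le r/70$, we have $\varepsilon_p^{\rm out}(r,r+s)\ge r/(4s)-1$.*

*Proof.* Place the data in the first two coordinates, and apply Lemma 5 to the planar projections of the landmarks. With $N=r+1$ and $\eta\to0$, the first statement follows from (5) and (6).

For the second, write $r=\sum_{j=1}^{2s}(N_j-1)$ with the $N_j$ as equal as possible. Then $N_j\ge36$ and $N_j>r/(2s)$. Choose $\eta$ such that $1/\eta>r/2$ and $N_j-\eta>r/(2s)$ for all $j$. Translate the corresponding measures of Lemma 5 to centers more than $2R$ apart, and let $\mu$ be the sum of these clusters. Then $\tau\le2s$.

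Let $|Z|\le r+s$. Call a landmark *near* a cluster if it is within distance $R$ of its center. Fix a cluster with at most $N_j-1$ near landmarks, take its center as the origin, and let $g$ be the polynomial supplied by Lemma 5 for them. The polynomial
$$g(x)\prod_{z\in Z,\ \|z\|>R}\Big(1-\frac{z\cdot x}{\|z\|^2}\Big)$$
vanishes on all of $Z$. Its degree is bounded, and its coefficients differ from those of $g$ by $O(1/R)$, uniformly in $Z$. For large $R$, this cluster therefore contributes at least $r/(2s)$ to $\int d_Z^2d\mu$. It contributes at least $r/2$ if it has at most $N_j-2$ near landmarks.

If every cluster has at least $N_j-1$ near landmarks, then at least $s$ clusters have exactly that many. In either case, $\operatorname{err}(Z)\ge r/2$. ∎

We turn to larger values of $m$. The next proof uses Sylvester's catalecticant argument: the second derivatives of a sum of $m$ exponentials form a matrix of rank at most $m$.

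**Theorem 7 (Lower bound in high dimension).** *If $m\ge r$ and $p=\lceil2m/r\rceil+1$, then $\varepsilon_p^{\rm out}(r,m)\ge r/(48m)$.*

*Proof.* Let $d=p-1$, so that $2\le2m/r\le d\le3m/r$. Put mass $e/(2d)$ at each point $(\pm\mathbf e_i,jR)$, for $1\le i\le d$ and $1\le j\le r$. Use the representation (2) in the first $d$ variables. Up to a trace-norm error that vanishes as $R\to\infty$, the operator $\Sigma$ is the tensor product of
$$\Sigma_0=\frac1d\sum_i(\cosh x_i\otimes\cosh x_i+\sinh x_i\otimes\sinh x_i)$$
with the projector onto $r$ orthonormal functions $\phi_j$ of the last variable. It suffices to treat this tensor product.

The operator $\Sigma_0$ has trace $e$. Its leading eigenvector is $g_0=d^{-1}\sum_i\cosh x_i$, with eigenvalue
$$\|g_0\|_{\mathcal F}^2=1+(\cosh1-1)/d\le4/3.$$
The next eigenvalue is $(\sinh1)/d$, so the gap exceeds $2/3$. Hence $\tau\le2r$. With $f_j=\Pi_Z(g_0\otimes\phi_j)$, formula (4) gives
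$$\operatorname{err}(Z)-\tau\ge\frac23\cdot\frac34\sum_j\|g_0\otimes\phi_j-f_j\|^2.$$

Define an $rd\times rd$ matrix by $M_{(i,j),(i',j')}=\langle f_j,\ x_ix_{i'}\otimes\phi_{j'}\rangle$. Writing the landmarks as $(z_l,z_l')$, we have $f_j=\sum_la_{jl}\,e^{z_l\cdot x}\otimes\Phi(z_l')$, and so
$$M_{(i,j),(i',j')}=\sum_l(a_{jl}z_{l,i})\big(z_{l,i'}\,\phi_{j'}(z_l')\big).$$
Thus $\operatorname{rank}M\le m$. Replacing each $f_j$ by $g_0\otimes\phi_j$ turns $M$ into $I/d$. Bessel's inequality and the Eckart–Young theorem yield
$$2\sum_j\|g_0\otimes\phi_j-f_j\|^2\ge\|I/d-M\|_F^2\ge\frac{rd-m}{d^2}\ge\frac r{2d}.$$
The relative excess is at least $1/(16d)\ge r/(48m)$. ∎

In fixed dimension the obstruction is an uncertainty principle. We use a translation argument known from pointwise bounds for exponential sums [18].

**Theorem 8 (Lower bound in fixed dimension).** *For all $p\ge1$ and $m\ge r$, we have $\varepsilon_p^{\rm out}(r,m)\gtrsim(r/m)^{1+2/p}$.*

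*Proof.* Let $\mathcal E$ be the complex span of the functions $e^{iz\cdot\xi}$, $z\in Z$, and let $B$ be the unit ball. The squared moduli of an $L^2(B)$-orthonormal basis of $\mathcal E$ have total integral at most $m$. Hence some $\xi_0\in B$ satisfies
$$|q(\xi_0)|^2\le\frac m{\operatorname{vol}B}\int_B|q|^2\qquad\text{for all }q\in\mathcal E.$$
Since $\mathcal E$ is translation invariant, $|q(\xi)|^2\lesssim m\int|q|^2d\gamma$ for all $\xi\in B$ and $q\in\mathcal E$.

Let $E\subset V_Z$ have dimension at most $r$ and orthonormal basis $(f_j)$, and put $P=\sum_j|\hat f_j|^2$. Then $\int P\,d\gamma\le r$, and $P\lesssim m$ on $B$. Take $\theta=c(r/m)^{1/p}\le1$, with $c=c(p)$ small enough that $\int_{\|\xi\|\le\theta}P\,d\gamma\le r/2$.

Let $\mu$ be $(2\pi)^{-p/2}$ times Lebesgue measure on $r$ disjoint cubes of side $\ell=\pi\sqrt{8p}/\theta$. By (3),
$$\operatorname{tr}(\Pi_E\Sigma)\le\int Pe^{-\|\xi\|^2/2}d\gamma\le\frac r2\big(1+e^{-\theta^2/2}\big)\le r(1-\theta^2/8).$$

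The nonzero eigenvalues of $\Sigma$ are those of the Fourier multiplier $e^{-\|\xi\|^2/2}\ge1-\|\xi\|^2/2$, compressed to the cubes. Testing it on the first Dirichlet eigenfunction of each cube gives
$$\operatorname{tr}_r\Sigma\ge r\Big(1-\frac{p\pi^2}{2\ell^2}\Big)=r(1-\theta^2/16).$$
Thus $\operatorname{err}(Z)-\tau\ge r\theta^2/16$, while $\tau\le r\ell^p\lesssim r\theta^{-p}$. ∎

**Remark 9.** Whenever Theorem 6 does not apply, $m-r+1\ge m/71$. Theorems 6 and 8 therefore prove the lower bound in (1). Theorems 6 and 7, together with (5), give
$$\frac1{3408}\cdot\frac r{m-r+1}\le\sup_p\varepsilon_p^{\rm out}(r,m)\le\frac{4r}{m-r+1}.$$

## 5 A Matching Bound with In-Sample Landmark Points

A *cell* is a half-open unit cube of the integer grid. We first show that data occupying few cells need few landmarks. We then show that few cells carry almost all of $\operatorname{tr}_rK$. Since $\tau$ can be arbitrarily small compared with $n$, both steps require errors measured relative to $\tau$.

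### 5.1 Step 1: Landmarks and Cells

For an integer $t\ge1$, let $V_Z^t$ be the span of the derivatives $\partial^\alpha\Phi(z)$ with $z\in Z$ and $|\alpha|<t$. Its dimension is at most $|Z|t^p$, and its orthogonal complement consists of the functions vanishing to order $t$ on $Z$. Put $d_Z^t(x)=\operatorname{dist}(\Phi(x),V_Z^t)$.

The next proof passes from multiple zeros to simple zeros through an $L^2$ estimate, an idea of Skoda [19].

**Lemma 10.** *If $S\subset X$ meets at most $N$ cells, where $N\ge r$, then for every integer $t\ge1$ some $Z\subset S$ satisfies*
$$|Z|\lesssim Nt^p,\qquad\sum_{x\in S}d_Z(x)^2\le e^{-t}\tau.$$

*Proof.* We first show that, for a constant $c_0=c_0(p)$, every finite $Z_0$ and every $k\ge2p$,
$$d_{Z_0}^k(x)\le\big(c_0\,d_{Z_0}(x)\big)^{k/p}.\tag{9}$$
Translate so that $x=0$, and assume that the left side is positive. Let $g$ vanish to order $k$ on $Z_0$, with $\|g\|_{\mathcal F}=1$ and $g(0)=d_{Z_0}^k(0)$. Apply Lemma 2 to $\varphi=(2p/k)\log|g|$.

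Near $z\in Z_0$, the weight $e^{-\varphi}$ is at least a positive multiple of $\|\zeta-z\|^{-2p}$, which is not integrable. The resulting function $F$ must therefore vanish on $Z_0$. By Cauchy–Schwarz, $|g(\zeta)|^2\le e^{\|\zeta\|^2}$, so $e^{-\varphi}\ge e^{-\|\zeta\|^2/2}$. Hence (2) gives $\|F\|_{\mathcal F}^2\lesssim g(0)^{-2p/k}$. Taking real parts of the coefficients preserves $F(0)=1$ and the zeros in $Z_0$, without increasing the norm. Thus $d_{Z_0}(0)\gtrsim g(0)^{p/k}$, which is (9).

Now take at most $2r-1$ points from Lemma 1(a). Add $O(1)$ points per cell to obtain a set $Z_0$ with $|Z_0|\lesssim N$, $\sum_id_{Z_0}(x_i)^2\le2\tau$, and $c_0d_{Z_0}\le1/e$ on $S$. For $k=p(j+1)$, inequality (9) gives $d_{Z_0}^k\le c_0e^{-j}d_{Z_0}$ on $S$.

With $j=t+O(1)$, the features of $S$ thus have total squared distance at most $e^{-t}\tau/2$ from a subspace of dimension $r'\lesssim Nt^p$. Apply Lemma 1(a) to $S$, with rank $r'$ and $2r'-1$ landmarks. ∎

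**Lemma 11.** *For every finite $Z$ and integer $t\ge1$, the set $\{x:\|\Pi_Z\Phi(x)\|^2>4^{-t}\}$ meets $\lesssim|Z|t^p$ cells.*

*Proof.* Let $\rho(x)$ be the squared norm of the projection of $\Phi(x/4)$ onto $V^t_{Z/4}$. By (3), $\int\rho\,dx\lesssim|Z|t^p$. Since $\sqrt\rho$ is Lipschitz with constant $1/4$, the set $\{\rho>1/2\}$ meets $\lesssim|Z|t^p$ cells.

Suppose that $\rho(x)\le1/2$, and translate so that $x=0$. There is then a function $g$ vanishing to order $t$ on $Z/4$, with $g(0)=1$ and $\|g\|_{\mathcal F}^2\le2$. Write $g_j$ for its homogeneous parts, and define
$$F=\prod_{l=1}^{t-1}\Big(1-\frac{x\cdot\nabla}l\Big)\big[g(x/4)\big]=1+(-1)^{t-1}\sum_{j\ge t}\binom{j-1}{t-1}4^{-j}g_j.$$
The differential operator has order $t-1$, so $F$ vanishes on $Z$. Since $\Phi(0)$ corresponds to the constant $1$ and $\binom{j-1}{t-1}\le2^j$,
$$\|\Pi_Z\Phi(0)\|^2\le\|F-1\|_{\mathcal F}^2\le\sum_{j\ge t}4^{-j}\|g_j\|_{\mathcal F}^2\le4^{-t}.\qquad∎$$

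Given $\theta>0$, call a cell and its points *heavy* if the cell contains more than $\theta$ data points, and *light* otherwise.

**Lemma 12.** *There are $c_1,c_2>0$, depending only on $p$, such that:*

*(a) If there are $H$ heavy cells, then $K$ has at least $c_1H$ eigenvalues greater than $c_1\theta$.*

*(b) Every matrix indexed by the light points, with entries at most $e^{2\|x_i-x_j\|}K_{ij}$ in absolute value, has spectral norm at most $c_2\theta$.*

*Proof.* For (a), choose at least $H/q^p$ heavy cells that are congruent modulo a large integer $q=q(p)$. Let $\bar K$ contain the average kernel values between their data points. Its diagonal entries are at least $e^{-p/2}$, and its off-diagonal row sums are at most $e^{-p/2}/2$. The compression of $K$ to the normalized indicators of these cells is $D\bar KD$, with $D$ diagonal and $D^2\succ\theta I$. Interlacing gives (a). For (b), all absolute row and column sums are $\lesssim\theta$. ∎

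### 5.2 Step 2: Localization of the Leading Eigenspace

We borrow two tools from the theory of Schrödinger operators: exponential weights [20] and IMS localization [21].

**Theorem 13 (Data points nearly attain the lower bound).** *The upper bound in (1) holds for all $p\ge1$ and $m\ge r$.*

*Proof.* Fix an integer $L\ge2$ and put $t=\lceil(2p+4)\log L\rceil$, so that $e^{-t/2}\le L^{-p-2}$. We will find $S\subset X$ such that
$$S\text{ meets }\lesssim rL^pt^{3p}\text{ cells},\qquad\operatorname{tr}_rK-\operatorname{tr}_rK_{SS}\lesssim L^{-p-2}\tau.\tag{10}$$
Lemma 10 then supplies $\lesssim rL^pt^{4p}$ landmarks in $S$ for which
$$\operatorname{tr}_rG\ge\operatorname{tr}_rG_{SS}\ge\operatorname{tr}_rK_{SS}-e^{-t}\tau.$$
By (4), their relative excess is $\lesssim L^{-p-2}$. The theorem follows on taking
$$L=\big\lfloor c\,(m/r)^{1/p}/\log^4(2m/r)\big\rfloor$$
with $c=c(p)$ small. If this value is below $2$, then $m/r$ is bounded and (5) suffices.

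*Setup.* Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$ and $U\in\mathbb R^{n\times r}$ contain the leading eigenvalues and orthonormal eigenvectors of $K$. Put $\lambda=\tau/(rL^p)$. We distinguish two cases.

- In Case 1, $\lambda_r>\lambda$. Set $\theta=\lambda/(2c_2)$ and $N=rL^p$.
- In Case 2, $\lambda_r\le\lambda$. Set $\theta=\lambda_r/c_1$ and $N=r$.

The number of eigenvalues above $c_1\theta$ is at most $r+\tau/(c_1\theta)$ in Case 1, and less than $r$ in Case 2. By Lemma 12(a), there are $\lesssim N$ heavy cells. In both cases, $\theta\lesssim\min\{\lambda,\lambda_r\}$.

Use the subscripts $h$ and $\ell$ for heavy and light points. By interlacing, the number of light points satisfies
$$n_\ell=\operatorname{tr}K_{\ell\ell}\le rc_2\theta+\tau\lesssim\tau.$$
Apply Lemma 10 to the heavy points to obtain $Z$. Let $\Omega$ be the union of the heavy cells and the cells given by Lemma 11 for $Z$. It consists of $\lesssim Nt^{2p}$ cells.

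Put $R=K_{\ell h}U_h\Lambda^{-1/2}$. Let $D$ be any diagonal matrix on the light points whose entries lie in $[0,1]$ and are at most $e^{-t}$ on $\Omega$. We claim that
$$\|DR\|_F^2\lesssim e^{-t}\tau.\tag{11}$$
Let $\Phi_X,\Phi_h,\Phi_\ell$ be the operators whose columns are the indicated features. Then $R=\Phi_\ell^*T$, where
$$T=\Phi_hU_h\Lambda^{-1/2}=\Phi_XU\Lambda^{-1/2}-\Phi_\ell U_\ell\Lambda^{-1/2}.$$
The first term on the right has orthonormal columns, and $\|\Phi_\ell\|_2^2\le c_2\theta\lesssim\lambda_r$. Hence $\|T\|_2\lesssim1$, and
$$\|DR\|_F\le\|D\Phi_\ell^*\Pi_Z\|_F\|T\|_2+\lambda_r^{-1/2}\|\Phi_\ell\|_2\|(I-\Pi_Z)\Phi_h\|_F\lesssim\sqrt{e^{-t}n_\ell}+\sqrt{e^{-t}\tau}.$$
This proves (11).

*Case 1: the eigenvectors decay away from $\Omega$.* Heavy points exist, since $\|K_{\ell\ell}\|_2<\lambda_r$. Take
$$D_{jj}=\min\{1,\ e^{\operatorname{dist}(x_j,\Omega)-t}\}.$$
As $D_{ii}/D_{jj}\le e^{\|x_i-x_j\|}$, Lemma 12(b) gives $\|DK_{\ell\ell}D^{-1}\|_2\le\lambda_r/2$. For $M=DU_\ell\Lambda^{1/2}$, the light rows of $KU=U\Lambda$ read
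$$M=(DK_{\ell\ell}D^{-1})M\Lambda^{-1}+DR.$$
Thus $\|M\|_F\le2\|DR\|_F$.

Let $S$ consist of the data points within distance $t$ of $\Omega$. Outside $S$, all points are light and $D_{jj}=1$. Testing $\Phi_S\Phi_S^*$ on the columns of $\Phi_XU\Lambda^{-1/2}$ gives
$$\operatorname{tr}_rK_{SS}\ge\|U_S\Lambda^{1/2}\|_F^2\ge\operatorname{tr}_rK-\|M\|_F^2.$$
Together with (11), this proves (10).

*Case 2: the eigenvectors can be cut into pieces.* For $b\in\mathbb Z^p$, define
$$\chi_b(x)=\prod_{l=1}^p\cos\Big(\frac\pi2\Big(\frac{x^{(l)}}L-b_l\Big)\Big)$$
on the open box $\|x/L-b\|_\infty<1$, and let it vanish elsewhere. Then $\sum_b\chi_b^2=1$, and the map $x\mapsto(\chi_b(x))_b\in\ell^2$ has Lipschitz constant $\lesssim1/L$.

Merge all the functions whose boxes meet $\Omega$ into one function $\chi_*$, the square root of the sum of their squares. Both properties persist. On $\Omega$ we have $\chi_*=1$, and all the other functions vanish. From now on $b$ ranges over this merged family, and each $\chi_b$ is also viewed as a diagonal matrix.

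Let $\Gamma=UU^T$ and $\Gamma_b=\chi_b\Gamma\chi_b$. Then $\sum_b\operatorname{tr}\Gamma_b=r$, and
$$\operatorname{tr}_rK-\sum_b\operatorname{tr}(K\Gamma_b)=\sum_{i,j}\Gamma_{ij}K_{ij}\Delta_{ij},\qquad\Delta_{ij}=\frac12\sum_b\big(\chi_b(x_i)-\chi_b(x_j)\big)^2.\tag{12}$$
We bound the three kinds of terms separately.

- Pairs of heavy points contribute zero.
- Pairs of light points contribute $\lesssim r\theta/L^2\lesssim L^{-p-2}\tau$, by Lemma 12(b) and $\Delta_{ij}\lesssim\|x_i-x_j\|^2/L^2$.
- Mixed pairs contribute $2\langle U_\ell\Lambda^{1/2},DR\rangle$, where $D_{jj}=1-\chi_*(x_j)$. Since $\|U_\ell\Lambda^{1/2}\|_F^2\le n_\ell\lesssim\tau$, estimate (11) bounds this by a constant times $e^{-t/2}\tau$.

Thus (12) is $\lesssim L^{-p-2}\tau$.

It remains to discard most of the boxes. For an unmerged box $b$, let $\omega_b$ be the sum of $\Gamma_{ii}$ over its data points. Then
$$\sum_b\omega_b\le2^pr,\qquad\Gamma_b\preceq\min\{1,\omega_b\}\,\chi_b^2.$$
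Keep $\Gamma_*$ and the at most $2^pr$ terms with $\omega_b>1$. Replace each term with $0<\omega_b\le1$ by $a_b\Gamma_b$. Choose the coefficients to maximize $\sum a_b\operatorname{tr}(K\Gamma_b)$ subject to
$$0\le a_b\le1/\omega_b,\qquad\sum a_b\operatorname{tr}\Gamma_b=\sum\operatorname{tr}\Gamma_b,\qquad\sum a_b\omega_b=\sum\omega_b,$$
where these sums run over the replaced terms.

The all-ones vector is feasible. At an optimal vertex, at most two coefficients lie strictly between their bounds, and at most $2^pr$ equal their upper bounds. The sum $\Gamma'$ of all resulting terms satisfies
$$0\preceq\Gamma'\preceq\sum_b\chi_b^2=I,\qquad\operatorname{tr}\Gamma'=r,\qquad\operatorname{tr}(K\Gamma')\ge\sum_b\operatorname{tr}(K\Gamma_b).$$
It is supported on the set $S$ of data points in $\lesssim rt^{2p}$ boxes, each of which meets $\lesssim L^p$ cells. Ky Fan's principle gives $\operatorname{tr}_rK_{SS}\ge\operatorname{tr}(K\Gamma')$, and (10) follows. ∎

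## 6 Conclusion

For the Gaussian kernel, no placement of landmarks, whether by clustering or by continuous optimization, substantially improves the worst-case trace-norm guarantee that the modified Nyström method attains with well-chosen data points. In dimension $p\ge2$, the gain is zero when $m=r\ge35$ and is otherwise at most polylogarithmic in $m/r$. In unrestricted dimension it is at most a constant factor. Low dimension does help: it reduces the number of landmarks needed for a factor $1+\epsilon$ from order $r/\epsilon$ to about $r\epsilon^{-p/(p+2)}$.

We have not determined the exact power of the logarithm, or the behavior on the line when $m$ is close to $r$. The selection in Theorem 13 uses eigenvectors of $K$, so finding a fast selection rule with the same guarantee also remains open.

## References

[1] F. Pourkamali-Anaraki and S. Becker. Improved fixed-rank Nyström approximation via QR decomposition: practical and theoretical aspects. *Neurocomputing*, 2019. arXiv:1708.03218.

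[2] S. Wang, A. Gittens, and M. W. Mahoney. Scalable kernel K-means clustering with Nyström approximation: relative-error bounds. *JMLR*, 2019.

[3] J. A. Tropp, A. Yurtsever, M. Udell, and V. Cevher. Fixed-rank approximation of a positive-semidefinite matrix from streaming data. *NeurIPS*, 2017.

[4] K. Zhang, I. W. Tsang, and J. T. Kwok. Improved Nyström low-rank approximation and error analysis. *ICML*, 2008.

[5] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.

[6] A. Deshpande and S. Vempala. Adaptive sampling and fast low-rank matrix approximation. *APPROX-RANDOM*, 2006.

[7] V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. *SODA*, 2012.

[8] C. Boutsidis, P. Drineas, and M. Magdon-Ismail. Near-optimal column-based matrix reconstruction. *SIAM J. Comput.*, 2014.

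[9] E. N. W. Epperly, D. Kressner, and Y. Nakatsukasa. Randomized algorithms in numerical linear algebra for scientific computing. arXiv:2610.38157, 2026.

[10] M. Dereziński, R. Khanna, and M. W. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *NeurIPS*, 2020.

[11] M. Belkin. Approximation beats concentration? An approximation view on inference with smooth radial kernels. *COLT*, 2018.

[12] J. Schreiber. Spectral landmarks: alignment of landmark kernel translates with the leading eigenfunctions of a kernel operator. arXiv:2611.20336, 2026.

[13] I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory*, 2006.

[14] T. Ohsawa. On the extension of $L^2$ holomorphic functions II. *Publ. RIMS*, 1988.

[15] Q. Guan and X. Zhou. A solution of an $L^2$ extension problem with an optimal estimate and applications. *Ann. of Math.*, 2015. arXiv:1310.7169.

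[16] D. Eisenbud, M. Green, and J. Harris. Cayley–Bacharach theorems and conjectures. *Bull. AMS*, 1996.

[17] S. Barthelmé and K. Usevich. Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.*, 2021.

[18] P. Borwein and T. Erdélyi. Pointwise Remez- and Nikolskii-type inequalities for exponential sums. *Math. Ann.*, 2000.

[19] H. Skoda. Estimations $L^2$ pour l'opérateur $\bar\partial$ et applications arithmétiques. *Lecture Notes in Math.* 578, 1977.

[20] J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 1973.

[21] H. L. Cycon, R. G. Froese, W. Kirsch, and B. Simon. *Schrödinger Operators*. Springer, 1987.
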